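\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\newcommand{\F}{\mathbb F}
\newcommand{\sS}{\mathsf S}
\newcommand{\sE}{\mathsf E}
\newcommand{\sA}{\mathsf A}
\newcommand{\sT}{\mathsf T}
\newcommand{\Sol}{\operatorname{Sol}}
\newcommand{\diag}{\operatorname{diag}}

\title{The number of if-statements separating the classic unitary matrix decompositions, and a resulting hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
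\maketitle

\begin{abstract}
Gutin observed that a subroutine for the spectral theorem over a suitable $*$-algebra with nilpotents yields the SVD or the Takagi decomposition in one line, whereas the familiar reductions between decompositions need post-processing. We ask how much branching this post-processing has to contain. We consider ten classic unitary decompositions of square matrices, each with its ordered canonical form. A program may evaluate any continuous function, and may make finitely many calls to a subroutine which returns an arbitrary valid answer. Only the branch points of the program are counted. For each of the 100 ordered pairs of decompositions, we find the least number of branch points for all even sizes $n\ge8$. It is independent of $n$ and at most $4$. Under branch-free reductions, the ten decompositions form a chain of exactly six classes. By contrast, the full spectral theorem over the dual numbers or over the ``Takagi $*$-algebra'' takes exactly $n-1$ branch points, given a subroutine for the real SVD.
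\end{abstract}

\section{Introduction}

In this paper, we measure how far apart the classic matrix decompositions are, by counting the if-statements needed to turn a subroutine for one of them into a program for another. The decompositions, and our names for them, are:
\begin{itemize}
\item $\sS_\R,\sS_\C,\sS_\HH$: the SVD of a real, complex or quaternion matrix.
\item $\sE_\R,\sE_\C,\sE_\HH$: the eigendecomposition of a self-adjoint matrix.
\item $\sA_\R,\sA_\HH$: the canonical forms of real skew-symmetric and quaternion skew-Hermitian matrices.
\item $\sT_+,\sT_-$: the Takagi and skew-Takagi decompositions.
\end{itemize}
They correspond to Cartan's ten families of classical symmetric spaces \cite{ej,mdes}.

The question comes from Gutin \cite{gutin}. If $M$ is complex-symmetric and $\delta$ is a nilpotent scalar which anticommutes with $i$, then a unitary diagonalisation of $M\delta$ is already a Takagi decomposition of $M$. He remarks that the quaternion $j$ cannot simply take the place of $\delta$, and more generally that reductions to spectral theorems without nilpotents need further steps. His thesis \cite{thesis} develops the unification at length. But the failure of one embedding does not rule out a cleverer one. Are the further steps necessary, and if so, how many?

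We count the steps which cannot be done continuously, namely the tests. Theorem \ref{main} gives the exact count for every pair of decompositions and every even size $n\ge8$. For instance, the Takagi decomposition costs:
\begin{itemize}
\item no tests, given the real symmetric eigendecomposition;
\item one test, given the complex SVD;
\item two tests, given the complex Hermitian eigendecomposition, or given $\sA_\HH$ (which is the subroutine that diagonalises $Mj$);
\item three tests, given the quaternion SVD;
\item four tests, given the quaternion Hermitian eigendecomposition.
\end{itemize}
Over none of $\R,\C,\HH$ can the SVD be obtained without a test from the eigendecomposition over the same scalars. The lower bounds allow any finite number of adaptive calls, on matrices of any size. The upper bounds show that these lower bounds are sharp. They are not meant as efficient algorithms.

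Counting the branch points of a computation tree is Smale's idea \cite{smale}, and we borrow Schwarz's tools for it: cohomological products, dimension counts and fibrewise joins \cite{schwarz}. The new ingredient is the subroutine, which destroys some obstructions and preserves others. Without a subroutine, obstructions to decomposing a family of matrices continuously are well studied \cite{gp,fp,dpp,dp}. In computable analysis, Ziegler \cite{ziegler} showed that diagonalising a real symmetric $n\times n$ matrix takes exactly $n$-fold discrete advice. Kihara and Pauly \cite{kp} studied a ``robust division'' subroutine and used it for Gaussian elimination, and we will use the same operation. Their programs act on digit-like names of real numbers, so the homotopical obstructions below do not apply to them. We know of no earlier bounds on the branching needed for one decomposition relative to arbitrary calls to another.

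\subsection{Preliminary definitions}

Throughout, $\F$ is one of $\R,\C,\HH$, and $U_\F(n)$ is respectively $O(n),U(n),Sp(n)$. We put $J=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$.

In each decomposition, a compact group $K$ acts linearly on a space of $n\times n$ matrices, the \emph{inputs}. The orbit of an input $x$ contains a unique \emph{canonical form} $D(x)$. Its \emph{parameters} $\lambda_1\ge\dots\ge\lambda_r$ are real, and are non-negative except in the case of $\sE_\F$. They are eigenvalues or singular values of $x$, so $D$ is continuous. The set of \emph{solutions} is
\[\Sol(x)=\{k\in K: k\cdot D(x)=x\}.\]
It is a left coset of the stabiliser of $D(x)$. In the following table, the $m_j$ are the multiplicities of the non-zero parameters, and $a$ is the nullity of $x$. When $n$ is odd, $\bigoplus\lambda_iJ$ is followed by a block $(0)$.

\begin{center}\small
\begin{tabular}{llllll}
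 & input & $K$ & $k\cdot x$ & $D(x)$ & stabiliser\\\hline
$\sS_\F$ & any, over $\F$ & $U_\F(n)^2$ & $UxV^*$ & $\diag(\lambda)$ & $\prod U_\F(m_j)\times U_\F(a)^2$\\
$\sE_\F$ & $x=x^*$ over $\F$ & $U_\F(n)$ & $UxU^*$ & $\diag(\lambda)$ & $\prod U_\F(m_j)\times U_\F(a)$\\
$\sA_\R$ & $x=-x^T$ over $\R$ & $O(n)$ & $UxU^T$ & $\bigoplus\lambda_iJ$ & $\prod U(m_j)\times O(a)$\\
$\sA_\HH$ & $x=-x^*$ over $\HH$ & $Sp(n)$ & $UxU^*$ & $i\diag(\lambda)$ & $\prod U(m_j)\times Sp(a)$\\
$\sT_+$ & $x=x^T$ over $\C$ & $U(n)$ & $UxU^T$ & $\diag(\lambda)$ & $\prod O(m_j)\times U(a)$\\
$\sT_-$ & $x=-x^T$ over $\C$ & $U(n)$ & $UxU^T$ & $\bigoplus\lambda_iJ$ & $\prod Sp(m_j)\times U(a)$
\end{tabular}
\end{center}

To check the last column, note that an element which fixes $D$ commutes with $DD^*$ (and with $D$, for $\sE_\F$). It is therefore block diagonal, and on each block with non-zero parameter it has to fix $I$, $\bigoplus J$ or $iI$.

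Simplicial complexes are finite, and simplices are closed. We write $Z^{(d)}$ for the $d$-skeleton of $Z$, and $[z]$ for the smallest simplex containing the point $z$. Every compact semialgebraic set can be triangulated so that finitely many given closed semialgebraic subsets become subcomplexes \cite[\S9.2]{bcr}. By $(-1)$-connected, we mean non-empty.

\section{The $1\times1$ example, and square roots}

Let $z$ be a complex number of modulus $1$. A Takagi decomposition of the matrix $(z)$ is a square root of $z$. An SVD is a pair of unit scalars with $u\bar v=z$, and a subroutine is entitled to return $(z,1)$ every time. There is no continuous square root on the circle, so this call does not save us from a test.

In size $n$, Chebotarev and Teretenkov \cite{ct} obtain the Takagi decomposition from the SVD by taking the square root of a unitary matrix. The branch cut has to avoid $n$ eigenvalues, and trying $n+1$ candidate cuts takes $n$ tests.

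This leaves two things open. The program could call the subroutine on other matrices, including families with colliding singular values for which no continuous choice of answers exists. Might that remove the last test? And if not, must the number of tests grow with $n$? The answer to both is no.

\section{What we take a reduction to be, and the main theorem}

\begin{definition}
A \emph{program with subroutine $Q$} is a finite rooted tree. Each node has a set of \emph{states}, which is a subset of a Euclidean space. The states of the root are the inputs. A node with state set $\Sigma$ is one of the following:
\begin{itemize}
\item A \emph{call}. It carries a continuous map $f$ from $\Sigma$ to the inputs of $Q$ of some fixed size. Its one child has the states $\{(s,k): s\in\Sigma,\ k\in\Sol(f(s))\}$.
\item A \emph{test}. It carries a continuous map $h:\Sigma\to\R$. Its two children have the states $\{h>0\}$ and $\{h\le0\}$.
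\item A \emph{leaf}. It carries a continuous output map on $\Sigma$.
\end{itemize}
The program \emph{solves} a problem if each state of each leaf yields a solution for the input it started from. We write $t_n(P\mid Q)$ for the least number of test nodes in a program with subroutine $Q$ which solves $P$ in size $n$.
\end{definition}

A program with $t$ tests has $t+1$ leaves. A test-free program can be used inside another program any number of times at no cost.

\begin{theorem}\label{main}
For every $n$, the number $t_n(P\mid Q)$ is at most the entry in row $P$ and column $Q$ of the following table. For every even $n\ge8$, it is equal to that entry.
\begin{center}\upshape
\begin{tabular}{l|cccccc}
 & I & II & III & IV & V & VI\\
$P\ \backslash\ Q$ & $\sS_\R,\sA_\R$ & $\sE_\R,\sT_+$ & $\sS_\C,\sT_-$ & $\sE_\C,\sA_\HH$ & $\sS_\HH$ & $\sE_\HH$\\\hline
$\sS_\R$ & 0&1&1&2&3&4\\
$\sA_\R$ & 0&1&1&1&2&2\\
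$\sE_\R,\sT_+$ & 0&0&1&2&3&4\\
$\sS_\C$ & 0&0&0&1&1&2\\
$\sT_-$ & 0&0&0&1&1&1\\
$\sE_\C,\sA_\HH$ & 0&0&0&0&1&1\\
$\sS_\HH$ & 0&0&0&0&0&1\\
$\sE_\HH$ & 0&0&0&0&0&0
\end{tabular}
\end{center}
The lower bounds still hold if the output only has to lie within $1/3$ of a solution in operator norm.
\end{theorem}

\begin{corollary}
Write $Q\ge P$ if $t_n(P\mid Q)=0$ for all $n$. Then
\[\sS_\R\equiv\sA_\R\ >\ \sE_\R\equiv\sT_+\ >\ \sS_\C\equiv\sT_-\ >\ \sE_\C\equiv\sA_\HH\ >\ \sS_\HH\ >\ \sE_\HH.\]
\end{corollary}

Two numbers govern the proof. They depend only on the column in which a decomposition is listed:
\begin{center}
\begin{tabular}{c|cccccc}
 & I & II & III & IV & V & VI\\\hline
$d$ & 0&1&1&2&3&4\\
$\beta$ & 1&1&2&2&4&4
\end{tabular}
\end{center}
Every stabiliser of $P$ is $(\beta(P)-2)$-connected. We will see that the subroutine $Q$ can reduce any of our problems to one on a complex of dimension $d(Q)$, and that it preserves obstructions of smaller dimension. From now on, $d$ means $d(Q)$.

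\section{Some things which can be done without tests}

The following is Gutin's unpack-and-unwind method \cite{gutin}, arranged so that it never has to choose a basis for an orthogonal complement.

\begin{proposition}\label{unpack}
$\sE_\R\equiv\sT_+$ and $\sE_\C\equiv\sA_\HH$. Also, $\sS_\R\ge\sE_\R$.
\end{proposition}
\begin{proof}
Let $x$ be self-adjoint, and let $y=x+(1+\|x\|)I$, which is positive definite. If $x$ is real, the table of stabilisers shows that every solution of $\sT_+$ or $\sS_\R$ for $y$ consists of ordered real eigenbases of $x$. If $x$ is complex, every solution of $\sA_\HH$ for $iy$ is likewise an ordered complex eigenbasis of $x$.

Conversely, for an input $x$ of $\sT_+$, put $Lv=x\bar v$. This is a self-adjoint operator on the real space $\C^n$, and $L(vi)=-(Lv)i$. For an input $x$ of $\sA_\HH$, put $Lv=-xvi$. This is a self-adjoint operator on the right complex space $\HH^n$, and $L(vj)=-(Lv)j$. Let $\F$ be $\C$ or $\HH$ respectively. A solution is an $\F$-orthonormal basis of eigenvectors of $L$ with non-negative, non-increasing eigenvalues.

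Suppose that we have found $u_1,\dots,u_{l-1}$, and let $\Pi$ be the orthogonal projection onto the complement of their $\F$-span. The range of $\Pi$ is $L$-invariant, and the spectrum of $L$ on it is symmetric about $0$. Any top eigenvector of $\Pi L\Pi-(I-\Pi)$ therefore lies in this range, and is a top eigenvector of $L$ there. One call provides such a unit vector, which we take as $u_l$.
\end{proof}

Let $N_m$ be the problem of \emph{normalising}: given $x\in\R^m$, which may be zero, find a unit vector $u$ with $x=|x|u$. By \emph{division} we mean the robust division of \cite{kp}: given reals with $|p|\le q$, find $t\in[-1,1]$ with $p=tq$.

\begin{lemma}\label{normalise}
With subroutine $Q$, there are test-free programs for division and for every $N_m$ with $m>d$.
\end{lemma}
\begin{proof}
Consider the $1\times1$ inputs of $\sS_\F,\sT_+,\sA_\HH$, the $2\times2$ inputs of $\sA_\R,\sT_-$, and the traceless $2\times2$ inputs of $\sE_\F$. In each case they form a Euclidean space of dimension $d+1$, on which $D(x)=|x|e$ for a fixed unit vector $e$. If $k\in\Sol(x)$, then $u=k\cdot e$ solves $N_{d+1}$.

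Every $Q$ solves some $N_m$ with $m\ge2$. This only needs checking when $d=0$, where $\sS_\R\ge\sE_\R$, and where the $3\times3$ inputs of $\sA_\R$ give $N_3$. To divide, we normalise $(p,\sqrt{q^2-p^2},0,\dots,0)$ and take the first coordinate.

Finally, $N_m$ and division give $N_{m+1}$. For $x=(y,p)$, normalise $y$ to $u$, find $t$ with $p=t|x|$, and return $(\sqrt{1-t^2}\,u,t)$.
\end{proof}

The next lemma is the familiar radial projection of a complex onto a skeleton. The subroutine takes care of the centres of projection.

\begin{lemma}\label{push}
For every simplicial complex $Z$, there is a test-free program with subroutine $Q$ which takes $z\in Z$ to a point of $[z]\cap Z^{(d)}$.
\end{lemma}
\begin{proof}
It is enough to pass from $Z^{(m)}$ to $Z^{(m-1)}$ when $m>d$. Identify each $m$-simplex $\sigma$ with the unit ball of $\R^m$, and extend the identification to a continuous map $f_\sigma:Z^{(m)}\to\R^m$. For every $\sigma$, normalise $f_\sigma(z)$ to get a point $u_\sigma\in\partial\sigma$. Return $u_\sigma$ if $z\in\sigma$, and $z$ if $z\in Z^{(m-1)}$. Since $u_\sigma=z$ whenever $z\in\partial\sigma$, these formulas agree on the overlaps of a finite closed cover. They define one continuous output map.
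\end{proof}

\section{Turning a decomposition into a selection problem on a finite complex}

\begin{definition}
A \emph{coset system} on a complex $Z$ gives each simplex $\sigma$ a closed subgroup $K_\sigma\le K$, and a family of cosets $B_\sigma(z)=b_\sigma(z)K_\sigma$ with $b_\sigma:\sigma\to K$ continuous. We require $B_\tau(z)\subseteq B_\sigma(z)$ whenever $z\in\tau\subseteq\sigma$, which implies $K_\tau\le K_\sigma$. We write $B(z)=B_{[z]}(z)$. A \emph{selection} on a subset of $Z$ is a continuous map $s$ on it with $s(z)\in B(z)$.
\end{definition}

The set $\Sol(x)$ becomes larger at special points, whereas $B(z)$ becomes smaller. It is the second behaviour which lets us build selections skeleton by skeleton, and division converts the first into the second.

\begin{lemma}\label{system}
Fix $P$ and $n$. There is a coset system whose groups are stabilisers of $P$, and a test-free program using only division which takes an input $x$ to a point $z$ with $B(z)\subseteq\Sol(x)$.
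\end{lemma}
\begin{proof}
For $P=\sE_\F$, first replace $x$ by $x-\lambda_n(x)I$. All parameters are now non-negative. Put $\gamma_i=\lambda_i-\lambda_{i+1}$, with $\lambda_{r+1}=0$. Let $D_i$ be the canonical form whose first $i$ parameters are $1$ and whose others are $0$, so that $D(x)=\sum\gamma_iD_i$. For $\alpha\subseteq\{1,\dots,r\}$, let $K_\alpha$ be the common stabiliser of the $D_i$ with $i\in\alpha$. By the block description of stabilisers, the stabiliser of $D(x)$ is $K_{\alpha(x)}$, where $\alpha(x)=\{i:\gamma_i>0\}$.

It follows that $x_i=\gamma_i\,k\cdot D_i$ does not depend on $k\in\Sol(x)$. It is a continuous function of $x$, because $K$ is compact and a limit of solutions is a solution. Also $x=\sum x_i$. The real coordinates of $x_i$ are at most $\gamma_i$ in absolute value. Division therefore provides matrices $p_i$, and numbers $t_{ij}$ for $i<j$, such that
\[x_i=\gamma_ip_i,\qquad \gamma_i-\gamma_j=t_{ij}(\gamma_i+\gamma_j).\]
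The point $z=(p,t)$ lies in a cube $Z$. Put $t_{ji}=-t_{ij}$.

Let $C_\alpha\subseteq Z$ consist of the points such that:
\begin{enumerate}
\item $t_{ij}=1$ for all $i\in\alpha$ and $j\notin\alpha$;
\item some $k\in K$ satisfies $k\cdot D_i=p_i$ for all $i\in\alpha$.
\end{enumerate}
These sets are closed and semialgebraic, and $C_\emptyset=Z$. If $C_\alpha$ meets $C_{\alpha'}$, then one of $\alpha,\alpha'$ contains the other, as otherwise some $t_{ij}$ and $t_{ji}$ would both be $1$. Triangulate $Z$ so that every $C_\alpha$ is a subcomplex. Each simplex $\sigma$ then has a largest $\alpha=\alpha(\sigma)$ with $\sigma\subseteq C_\alpha$. Define
\[B_\sigma(z)=\{k\in K:k\cdot D_i=p_i\text{ for all }i\in\alpha(\sigma)\}.\]
This is a continuous map $\sigma\to K/K_{\alpha(\sigma)}$, and it lifts to $K$ because $\sigma$ is contractible. Passing to a face can only enlarge $\alpha(\sigma)$, so we have a coset system.

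The point computed from $x$ lies in $C_{\alpha(x)}$. Hence $\alpha([z])\supseteq\alpha(x)$, and every $k\in B(z)$ satisfies $k\cdot D(x)=\sum\gamma_ip_i=x$.
\end{proof}

\begin{lemma}\label{transport}
For any coset system, there is a continuous map $R:\bigcup_\sigma(\sigma\times\sigma)\to K$ such that $R(z,z')B_\sigma(z')=B_\sigma(z)$ for all $z,z'\in\sigma$. In particular, $R(z,z')B(z')\subseteq B(z)$ whenever $z'\in[z]$.
\end{lemma}
\begin{proof}
Put $R(z,z)=1$, and proceed by induction on $\dim\sigma$. The map is already defined on the union $\Omega$ of the diagonal of $\sigma\times\sigma$ and the sets $\tau\times\tau$ for proper faces $\tau$. On $\Omega$, the left cosets $R(z,z')B_\sigma(z')$ and $B_\sigma(z)$ meet, so they are equal. Thus $b_\sigma(z)^{-1}R(z,z')b_\sigma(z')$ maps $\Omega$ into $K_\sigma$. The polyhedron $\Omega$ deforms linearly onto the diagonal, so it is contractible, and is therefore a retract of $\sigma\times\sigma$. Our map into $K_\sigma$ extends over $\sigma\times\sigma$, and this extends $R$.
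\end{proof}

\begin{corollary}\label{skeleton}
To solve $P$ with subroutine $Q$ and $t$ tests, it is enough to find an element of $B(z)$ for $z\in Z^{(d)}$ using $t$ tests, where $B$ is the system of lemma \ref{system}. This is possible if $Z^{(d)}$ is covered by $t+1$ open sets which admit selections.
\end{corollary}
\begin{proof}
Combine lemmas \ref{normalise}, \ref{push}, \ref{system} and \ref{transport}. Membership of an open set is a single test on the distance to its complement.
\end{proof}

\section{Proving the upper bounds}

In this section, $Z$ is a complex of dimension at most $d$. Once $P$ is given, it is the skeleton in corollary \ref{skeleton}.

\begin{lemma}\label{cover}
Let $\beta\ge1$. There is an open cover $O_0,\dots,O_{\lfloor d/\beta\rfloor}$ of $Z$ with the following property: every coset system on a subcomplex $Z'$ whose groups are $(\beta-2)$-connected has a selection on each $O_j\cap Z'$. The sets with $j<\lceil d/\beta\rceil$ cover everything except possibly the barycentres of the $d$-simplices.
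\end{lemma}
\begin{proof}
In the barycentric subdivision, let $\Gamma_j$ be the subcomplex spanned by the barycentres of those $\sigma$ with $\lfloor\dim\sigma/\beta\rfloor=j$. It has dimension at most $\beta-1$. Let $O_j$ consist of the points which give positive weight to some vertex of $\Gamma_j$. The covering statements are clear. Discarding the other weights and rescaling gives a continuous map $\rho_j:O_j\to\Gamma_j$ with $\rho_j(z)\in[z]$.

We build a selection $s_j$ on $\Gamma_j\cap Z'$ skeleton by skeleton. The interior of an $l$-simplex of the subdivision lies in the interior of one simplex $\sigma$ of $Z'$, and the values already chosen on its boundary lie in $B_\sigma$. Multiplying by $b_\sigma^{-1}$ gives a map $S^{l-1}\to K_\sigma$, which extends over the disc because $l-1\le\beta-2$. Now $z\mapsto R(z,\rho_j(z))\,s_j(\rho_j(z))$ is a selection on $O_j\cap Z'$.
\end{proof}

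\begin{corollary}\label{general}
$t_n(P\mid Q)\le\lfloor d(Q)/\beta(P)\rfloor$.
\end{corollary}

For the two skew-symmetric decompositions, the lowest homotopy group of a stabiliser comes from the determinant alone. This allows us to do better.

\begin{proposition}\label{skew}
If $d\ge1$, then $t_n(\sA_\R\mid Q)\le\lceil d/2\rceil$ and $t_n(\sT_-\mid Q)\le\lceil d/4\rceil$.
\end{proposition}
\begin{proof}
Let $(\F,\beta')$ be $(\R,2)$ or $(\C,4)$ respectively. On a stabiliser with $a=0$, the determinant is $1$. On one with $a>0$, it maps onto $U_\F(1)$ and has a continuous section. In both cases, its kernel is obtained by replacing $O(a)$ with $SO(a)$ or $U(a)$ with $SU(a)$, and so is $(\beta'-2)$-connected.

\paragraph{Fixing the determinant on two overlapping halves:} The simplices with $a=0$ form a subcomplex, on which $g(z)=\det B(z)$ is a continuous function of modulus $1$. Extend it to a continuous $g:Z\to\F$, and put $h=|g|$. Subdivide $Z$ until $h$ varies by less than $1/4$ on each simplex. A new simplex inherits the cosets of the smallest old simplex containing it, which leaves $B(z)$ unchanged.

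Let $Z_-$ be the union of the simplices which meet $\{h\le2/3\}$, and let $Z_+$ be the union of those which meet $\{h\ge1/3\}$. On $Z_-$ we have $h<1$, so $a>0$ throughout, and we cut down the cosets by requiring $\det k=1$. On $Z_+$ we have $h>0$, and we require $\det k=g/h$. This gives coset systems on $Z_-$ and $Z_+$ with $(\beta'-2)$-connected groups.

\paragraph{Joining the halves with one extra set:} Put $m=\lceil d/\beta'\rceil$, and let $\Phi$ be the finite set of barycentres of $d$-simplices. Lemma \ref{cover} gives open sets $O_0,\dots,O_{m-1}$ which cover $Z\setminus\Phi$, with selections on each $O_j\cap Z_\pm$. Choose distinct numbers $c_j\in(1/3,2/3)\setminus h(\Phi)$. Each $O_j\setminus h^{-1}(c_j)$ has a selection, since it is the disjoint union of an open set inside $Z_-$ and an open set inside $Z_+$.

For the last open set, take the union of the sets $O_j\cap\{|h-c_j|<\epsilon\}$ and of small balls about the points of $\Phi$, each within the interior of its simplex. If $\epsilon$ and the balls are small enough, these pieces are disjoint and each has a selection. We have covered $Z$ by $m+1$ open sets with selections.
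\end{proof}

In one remaining case, we have to use the subroutine for more than normalising.

\begin{proposition}\label{hopf}
$t_n(\sE_\C\mid\sE_\HH)\le1$ and $t_n(\sA_\HH\mid\sE_\HH)\le1$.
\end{proposition}
\begin{proof}
Here $\dim Z\le4$. Write $\star$ for the topological join. A \emph{join selection} is a continuous map $s$ into $K\star K$ with $s(z)\in B(z)\star B(z)$. It gives selections on the two open sets where one or the other weight is positive, so it produces an element of $B(z)$ with one test.

\paragraph{The obstruction:} For a connected compact Lie group $G$, the join $G\star G$ is $2$-connected, and $H_3(G\star G)=H_1(G)\otimes H_1(G)$ naturally in $G$. Each $K_\sigma$ is connected and contains $M=U(1)^n$, and $H_1(M)\to H_1(K_\sigma)$ is onto. Put $\Lambda=H_3(M\star M)$ and
\[\mathcal J_\sigma=\{(z,w):z\in\sigma,\ w\in B_\sigma(z)\star B_\sigma(z)\}\cong\sigma\times(K_\sigma\star K_\sigma).\]
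For $k\in B_\sigma(z)$, the inclusion of $\{z\}\times(kM\star kM)$ induces a surjection
\[\iota_\sigma:\Lambda\to H_3(\mathcal J_\sigma)=\pi_3(\mathcal J_\sigma).\]
The pairs $(z,k)$ form a path-connected space, so $\iota_\sigma$ does not depend on the pair. The maps $\iota_\sigma$ are therefore compatible with inclusions of faces.

By $2$-connectedness, there is a join selection $s$ on $Z^{(3)}$. It extends over an oriented $4$-simplex $\sigma$ exactly when the class of $s|_{\partial\sigma}$ in $H_3(\mathcal J_\sigma)$ vanishes. Write this class as $\iota_\sigma(c(\sigma))$, for a cocycle $c\in C^4(Z;\Lambda)$. Suppose that $c$ is the coboundary of $c'$. Altering $s$ inside each $3$-simplex $\tau$ by $-\iota_\tau(c'(\tau))$ then makes all these classes vanish, and we get a join selection on $Z$.

\paragraph{Removing the obstruction:} For each $4$-simplex $\sigma$, choose a semialgebraic map $\kappa_\sigma:Z\to\HH P^1\cong S^4$ which is constant outside the interior of $\sigma$ and has degree $\pm1$ on $\sigma$. The images of the maps $\kappa_\sigma^*$ generate $H^4(Z;\Lambda)$. Calling $\sE_\HH$ on the orthogonal projection onto the line $\kappa_\sigma(z)$ gives a unit vector $v_\sigma$ in that line. Let $W$ be the compact semialgebraic set of all possible tuples $w=(z,(v_\sigma)_\sigma)$, with projection $\pi:W\to Z$. Every $\kappa_\sigma\pi$ factors through $S^7$. Hence $\pi^*$ is zero on $H^4(Z;\Lambda)$.

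Triangulate $W$ finely enough that $\pi$ has a simplicial approximation $\phi$, so that $\phi(w)\in[\pi(w)]$. Pull the coset system, $s$ and $c$ back along $\phi$ to $W^{(4)}$. The new cocycle still represents the obstruction, since both vanish on a $4$-simplex which $\phi$ collapses. It is now a coboundary, so $W^{(4)}$ has a join selection.

The program computes $w$ from $z$, and moves it to $w'\in[w]\cap W^{(4)}$ by lemma \ref{push}. With one test it finds $k\in B(\phi(w'))$. Since $\phi(w')\in[\phi(w)]\subseteq[z]$, it can return $R(z,\phi(w'))k\in B(z)$.
\end{proof}

\section{Proving the lower bounds}

Let $X$ be a compact metric space, and let $f$ be a continuous map from $X$ to the inputs of $Q$ of some size. The space $\{(y,k):y\in X,\ k\in\Sol(f(y))\}$ is again compact and metric, and it projects onto $X$. A \emph{$Q$-tower} $Y\to X$ is a composite of finitely many such projections. We first show that all the calls of a program can be made before any of its tests.

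\begin{lemma}\label{cutoff}
Let $L$ be a locally closed subset of a compact metric space $Y$. Let $v$ be a continuous section over $L$ of a real vector bundle on $Y$. Then there is a continuous section over $Y$ which is a positive multiple of $v$ at each point of $L$.
\end{lemma}
\begin{proof}
The set $\overline L\setminus L$ is closed. Multiply $v$ by $\min(1,\operatorname{dist}(\cdot,\overline L\setminus L))/(1+|v|)$, extend by zero to $\overline L$, and apply the Tietze theorem.
\end{proof}

\begin{lemma}\label{tower}
Let a program with subroutine $Q$ and $t$ tests be run on a continuous family of inputs, indexed by a compact metric space $X$. There are a $Q$-tower $Y\to X$ and closed sets $Y=Y_0\supseteq\dots\supseteq Y_{t+1}=\emptyset$, with a continuous map on each $Y_j\setminus Y_{j+1}$ whose value is a possible output of the program for the underlying input.
\end{lemma}
\begin{proof}
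We process the nodes one at a time, starting at the root. We maintain a tower with a filtration by closed sets, whose layers correspond to the nodes reached but not yet processed. Each layer has a continuous map to the states of its node, which preserves the underlying input.

A test splits a layer into a relatively open part and a relatively closed part, so it refines the filtration. A call gives a continuous map $f$ on one layer. Lemma \ref{cutoff} extends a positive multiple of $f$ to the whole space, and we use the extension to add a stage to the tower. Positive scaling does not change solution sets, so over that layer the new coordinate is a valid answer to the call. We stop when only leaves remain.
\end{proof}

We use sheaf cohomology, and the following facts \cite{bredon}. For a map $\pi:Y\to X$ of compact metric spaces and a sheaf $\mathcal F$ of abelian groups on $X$, the stalk of $R^q\pi_*\pi^*\mathcal F$ at $x$ is $H^q(\pi^{-1}(x);\mathcal F_x)$. The Leray spectral sequence $H^p(X;R^q\pi_*\pi^*\mathcal F)$ converges to $H^{p+q}(Y;\pi^*\mathcal F)$. These give a form of the Vietoris--Begle theorem: if the fibres are $(d-1)$-connected manifolds, with $d\ge1$, then $\pi^*$ is bijective in degrees below $d$ and injective in degree $d$.

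\begin{lemma}\label{survive}
Let $\pi:Y\to X$ be a $Q$-tower. The map $\pi^*:H^q(X;\mathcal F)\to H^q(Y;\pi^*\mathcal F)$ is injective in each of these cases:
\begin{enumerate}
\item $Q$ is in column III or V, and $q\le d$.
\item $Q$ is in column II, $q\le1$, and $\mathcal F$ is a sheaf of $\mathbb Q$-vector spaces.
\item $Q$ is in column IV or VI, and either $q<d$, or $q=d$ and $H^0(X;\mathcal F)=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
We treat a tower with one stage, which uses inputs of size $N$. The general case follows by induction, because in case 3 the argument also shows that $\pi^*$ is bijective in degree $0$.

In case 1, the fibres are cosets of stabilisers, which are $(d-1)$-connected.

For columns II, IV and VI, let $M$ be $O(1)^N$, $U(1)^N$ and $Sp(1)^N$ respectively, so that $M\cong(S^{d-1})^N$. This group lies in every stabiliser. It acts on $Y$ from the right, and $\rho:Y\to Y/M$ is a principal bundle, being a restriction of $X\times K\to X\times K/M$. The fibres of $Y/M\to X$ are products of:
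\begin{itemize}
\item $O(m)/O(1)^m$ and $U(a)/O(1)^a$, which are connected, for column II;
\item $U(m)/U(1)^m$ and $Sp(a)/U(1)^a$, which are simply connected, for column IV;
\item $Sp(m)/Sp(1)^m$, which is $3$-connected, for column VI.
\end{itemize}
So Vietoris--Begle applies to $Y/M\to X$. Let $\mathcal G$ be the pullback of $\mathcal F$ to $Y/M$.

In case 2, $\rho$ is a finite covering, and the transfer shows that $\rho^*$ is injective.

In case 3, $M$ is connected. The sheaf $R^i\rho_*\rho^*\mathcal G$ is therefore $\mathcal G$ for $i=0$, zero for $0<i<d-1$, and $\mathcal G^N$ for $i=d-1$. The only differential which can reach $H^q(Y/M;\mathcal G)$ for $q\le d$ is
\[H^0(Y/M;\mathcal G)^N\longrightarrow H^d(Y/M;\mathcal G),\]
and its source is $H^0(X;\mathcal F)^N$.
\end{proof}

We now construct difficult families of inputs. They are built from two kinds of block, each of which comes with a real vector bundle on its index space:
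\begin{itemize}
\item An \emph{$\F$-line block} is indexed by $\ell\in\F P^1$, and its bundle is the tautological one. The block is $cI_2+\Pi_\ell$, where $\Pi_\ell$ is the orthogonal projection onto $\ell$. We use it for $\sS_\F$ and $\sE_\F$, and with $\F=\R$ for $\sT_+$. With $\F=\C$ and multiplied by $i$, we use it for $\sA_\HH$, and also (as a real $4\times4$ matrix) for $\sA_\R$.
\item An \emph{$\F$-disc block} is indexed by $\zeta\in\F$ with $|\zeta|\le1$, and its bundle is trivial with fibre $\F$. The block is $(\zeta)$ for $\sS_\F$. It is $\zeta J$ for $\sA_\R$ (with $\F=\R$) and for $\sT_-$ (with $\F=\C$).
\end{itemize}
Take a direct sum of $m$ blocks, at most one of which is a disc block, using $c=2,4,6,\dots$ for the line blocks. Pad it to the even size $n$ with a constant canonical form whose parameters are larger still, and order the blocks by decreasing parameters. The family is indexed by a product $X$, which is a compact connected manifold, possibly with boundary. Let $V=V_1\oplus\dots\oplus V_m$ be the sum of the bundles, where $V_1$ belongs to the disc block if there is one. The rank of $V$ is $\dim X$.

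On $\partial X$, we have the nowhere-zero section $\xi=(\zeta,0,\dots,0)$. Let $\mathcal F$ be the integral orientation sheaf of $V$ on $X\setminus\partial X$, extended by zero, and let
\[e\in H^{\dim X}(X;\mathcal F)\]
be the Euler class of $V$ relative to $\xi$. Taking $\zeta$ in the disc block, and the projection of a fixed vector onto $\ell$ in each line block, gives a section with exactly one zero, which is transverse. On $\partial X$ it is homotopic to $\xi$ through nowhere-zero sections. Hence $e\ne0$.

\begin{lemma}\label{euler}
Suppose that a program with subroutine $Q$ and fewer than $m$ tests solves $P$ on this family to within $1/3$. Then $e$ pulls back to zero on some $Q$-tower over $X$.
\end{lemma}
\begin{proof}
Different blocks have different parameters, so every exact solution is block diagonal. A line block has a solution over $\F$, and its stabiliser is $U_\F(1)^2$. Thus the first column of that block of $U$ is always a unit vector in $\ell$. For a disc block, consider the scalar $u\bar v$ formed from the corresponding entries of the two SVD factors, or the determinant of the corresponding $2\times2$ block of $U$. It has modulus $1$, and it equals $\zeta$ when $|\zeta|=1$.

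Now take an output within $1/3$ of a solution. The orthogonal projection of that column onto $\ell$ is still non-zero. The scalar moves by at most $(4/3)^2-1<1$. So the output continuously determines a non-zero vector $v_i$ in every $V_i$, and over $\partial X$ the vector $v_1$ has positive inner product with $\zeta$.

Lemma \ref{tower} gives a tower $Y$ with $m$ layers, some of which may be empty. Apply lemma \ref{cutoff} to $v_i$ on the $i$th layer, to get a section $\tilde v_i$ of $V_i$ over $Y$. Then $\tilde v=(\tilde v_1,\dots,\tilde v_m)$ vanishes nowhere. Over $\partial X$, the straight line from $\xi$ to $\tilde v$ also avoids zero, as one sees on the $i$th layer by looking at the $i$th component. The relative Euler class on $Y$ is therefore zero.
\end{proof}

\begin{proof}[Proof of theorem \ref{main}]
Corollary \ref{general} gives the upper bound in every entry, with these exceptions. The entries where $P$ and $Q$ are listed in the same column II, IV or VI are trivial or follow from proposition \ref{unpack}. The entries for $\sA_\R$ in columns IV--VI, and for $\sT_-$ in column VI, follow from proposition \ref{skew}. The entry for $\sE_\C,\sA_\HH$ in column VI is proposition \ref{hopf}.

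For each non-zero entry, we now give a family whose number of blocks $m$ equals the entry. Each fits into size $8$.
\begin{center}
\begin{tabular}{llll}
$P$ & columns & blocks & $\dim X$\\\hline
$\sS_\R$ & II--VI & an $\R$-disc and $d-1$ $\R$-lines & $d$\\
$\sA_\R$ & II--VI & an $\R$-disc and $\lceil d/2\rceil-1$ $\C$-lines & $2\lceil d/2\rceil-1$\\
$\sE_\R,\sT_+$ & III--VI & $d$ $\R$-lines & $d$\\
$\sS_\C$ & IV--VI & a $\C$-disc and $\lfloor d/2\rfloor-1$ $\C$-lines & $2\lfloor d/2\rfloor$\\
$\sT_-$ & IV--VI & a $\C$-disc & $2$\\
$\sE_\C,\sA_\HH$ & V--VI & a $\C$-line & $2$\\
$\sS_\HH$ & VI & an $\HH$-disc & $4$
\end{tabular}
\end{center}
By lemma \ref{euler}, it is enough to show that $e$ stays non-zero on every $Q$-tower. We always have $\dim X\le d$, and we go through the cases of lemma \ref{survive}:
\begin{enumerate}
\item Columns III and V need nothing further.
\item In column II we have $X=[-1,1]$, and $e$ generates $H^1(X,\partial X;\mathbb Z)$. It remains non-zero after tensoring $\mathcal F$ with $\mathbb Q$.
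\item In columns IV and VI, the family for $\sE_\C,\sA_\HH$ has $\dim X<d$. Every other family has $H^0(X;\mathcal F)=0$, either because $\partial X\ne\emptyset$, or (for $\sE_\R,\sT_+$) because $V$ is not orientable.\qedhere
\end{enumerate}
\end{proof}

\begin{remark}
For a program which makes no calls, the tower is trivial. Using $n/2$ line blocks then shows that $\sS_\F$, $\sE_\F$ and $\sT_+$ need at least $n/2$ tests for even $n$. So the boundedness of the table is due to the subroutine.
\end{remark}

\section{The cost of the full spectral theorem over two $*$-algebras with nilpotents}

The one-line reductions in \cite{gutin} only use infinitesimal matrices $M\delta$. We finish by measuring the subroutine which they invoke. Let $\mathcal A=\F\oplus\F\delta$, where $\F$ is $\R$ or $\C$, with $\delta^2=0$, $\delta z=\bar z\delta$ and $\delta^*=\delta$. This is the dual numbers with the trivial involution, or the ``Takagi $*$-algebra'' $(Cl_{0,1,1}(\R),*_1)$. A self-adjoint $\mathcal A$-matrix has the form $H=H_0+H_1\delta$, with $H_0=H_0^*$ and $H_1=H_1^T$.

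The program below follows the existence proof in \cite{gutin}. The lower bound adapts the nested degenerations of \cite{ziegler} to towers.

\begin{theorem}
Consider the problem of finding, for a self-adjoint $n\times n$ $\mathcal A$-matrix $H$, a unitary $\mathcal A$-matrix $U$ with $U^*HU$ diagonal. With any of the ten subroutines, it needs at least $n-1$ tests. With a subroutine from column I or II, $n-1$ tests are enough.
\end{theorem}
\begin{proof}
For the upper bound, theorem \ref{main} lets us use $\sE_\R$, $\sE_\C$ and $\sT_+$ for free. Diagonalise $H_0$, which turns $H$ into $\diag(\lambda)+G\delta$ with $\lambda$ ordered. For every interval of indices, decompose the corresponding principal submatrix of $G$ using $\sE_\R$ or $\sT_+$. Then use $n-1$ tests to count the non-zero gaps $\lambda_i-\lambda_{i+1}$, where the $j$th test asks whether the $j$th largest gap is positive.

On each leaf, the pattern of equalities among the $\lambda_i$ is locally constant. Put $S_{ij}=G_{ij}/(\lambda_j-\lambda_i)$ if $\lambda_i\ne\lambda_j$, and $S_{ij}=0$ otherwise. Then $S$ is skew-symmetric and continuous on the leaf. Conjugating by the unitary matrix $I+S\delta$ removes the entries of $G$ with $\lambda_i\ne\lambda_j$. The remaining blocks are diagonalised by factors which we have already computed.

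For the lower bound, take the family $H=\diag(\lambda)+G\delta$, where $\lambda\in X=[0,1]^n$ and every entry of $G$ is $1$. Write a solution as $U=(I+S\delta)U_0$, with $U_0$ unitary over $\F$, and let $U^*HU=D_0+D_1\delta$. Then
\[G=U_0D_1U_0^T+S\diag(\lambda)-\diag(\lambda)S.\]
The columns of $U_0$ are eigenvectors of $\diag(\lambda)$, so the first term has $(i,j)$ entry zero when $\lambda_i\ne\lambda_j$. For such $i,j$ we get $S_{ij}=1/(\lambda_j-\lambda_i)$. Solutions are therefore unbounded along any sequence in which a non-zero gap tends to zero.

Given a program with $t$ tests, take the filtration $Y_j$ of lemma \ref{tower}. We claim that for $j\le n-1$, the image of $Y_j$ in $X$ contains every $\lambda$ with at most $n-j$ distinct coordinates. This holds for $j=0$. Assume it for $j$, and let $\lambda$ have at most $n-j-1$ distinct coordinates. By perturbing one of two equal coordinates, we write $\lambda$ as a limit of points which have at most $n-j$ distinct coordinates, and a non-zero gap tending to zero. Lift these points to $Y_j$, and pass to a subsequence which converges to some $y\in Y_j$ over $\lambda$. If $y\notin Y_{j+1}$, then the sequence eventually lies in $Y_j\setminus Y_{j+1}$ and its outputs converge, which is impossible. So $y\in Y_{j+1}$, proving the claim. Hence $Y_{n-1}\ne\emptyset$, and $t\ge n-1$.
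\end{proof}

\end{document}
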